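\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ok}{\mathrm{O}(k)}

\title{Asymptotic Normality of Generalized Low-Rank Matrix Sensing\\
via Scalar Taylor Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of Bastani's theorem that, in generalized low-rank matrix sensing, the aligned minimizer of the empirical loss satisfies $\sqrt n(\phi^0-\phi^*)\xrightarrow{D}\mathcal N(0,(H^*)^{-1})$. We first bound the error of the matrix $\theta\theta^\top$, on which rotations have no effect. A midpoint identity transfers this bound to the factor $\theta$, and the first-order condition then reduces to the normal equations of a weighted linear regression. The proof uses the singular value decomposition, Taylor's theorem in one variable, and the classical limit theorems for i.i.d.\ sums. It allows a larger neighborhood of the truth than the original proof, needs no neighborhood when the loss is convex, and replaces subgaussian noise by noise of finite variance.
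\end{abstract}

\section{Introduction}

Low-rank models are widely used to learn latent features from indirect measurements, and confidence intervals for those features call for the limiting distribution of the estimator. In generalized low-rank matrix sensing, one observes matrices $X_i\in\R^{d\times d}$ and responses $y_i$, and estimates a factor $\theta^*\in\R^{d\times k}$ by minimizing
\begin{align}
\label{eqn:loss}
L(\theta)=\frac1n\sum_{i=1}^n\ell(\langle X_i,\theta\theta^\top\rangle,y_i).
\end{align}
The squared loss and the logistic loss are the standard choices of $\ell$.

The obstacle to a limit theorem is that $L(\theta U)=L(\theta)$ for every orthogonal $U$. The factor is therefore not identifiable, and the expected Hessian at $\theta^*$ vanishes along $\theta^*A$ for every skew-symmetric $A$. \citet{bastani} showed that asymptotic normality survives on the orthogonal complement of these directions, called the \emph{horizontal space}. The proof passes to a Riemannian quotient manifold. It uses a Taylor expansion with parallel transport, formulas for the logarithm map and the injectivity radius, four concentration lemmas, and a Lipschitz bound for the Riemannian Hessian that requires differentiating the horizontal projection.

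We show that all of these steps can be omitted. The loss is linear in $M=\theta\theta^\top$ up to the scalar function $\ell$, so a scalar Taylor expansion shows that $M$ is estimated at rate $n^{-1/2}$. Symmetry plays no part in that argument. It enters only through one lemma of linear algebra, which says that the aligned error of the factor is exactly horizontal and is at most a constant times the error of $M$. Once the rate is known, every nonlinear term in the first-order condition is of order $1/n$.

\begin{theorem}[informal]
Suppose that the minimizer of \eqref{eqn:loss} lies within an explicit constant distance of a rotation of $\theta^*$, or that $\ell$ is convex. Rotate the minimizer so that it is as close as possible to $\theta^*$. Then its error, scaled by $\sqrt n$, converges to a centered Gaussian on the horizontal space, whose covariance is the inverse of the expected Hessian on that space.
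\end{theorem}

\paragraph{Related work.}
The theorem is due to \citet{bastani}, and we know of no other published proof of that statement. Two later frameworks come close, and both are Riemannian. \citet[Theorem D.7]{tinati}, building on \citet{brunel}, prove a central limit theorem for estimators with a group symmetry. They assume identifiability and a nondegenerate Hessian, and express the limit through the logarithm map of a manifold of invariants. \citet{zhong} approximate an estimator by a Riemannian Newton step, given localization and remainder bounds, which they verify for sensing with a regularized squared loss. One could also choose a chart for low-rank matrices, as in \citet{xie}, and invoke general consistency and normality theorems for $M$-estimators \citep[Chapter 5]{vaart}, or invoke the tangent cone theorem of \citet{geyer}. Each of these routes rests on a general theorem whose hypotheses must then be checked in this model. The argument below uses no such theorem.

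Our ingredients are known, and the contribution is the short proof that results from combining them. The description of the best rotation goes back to \citet{schonemann} and \citet{tenberge}; \citet{cui} recently used it to study gradient descent under general losses. The second inequality in Lemma~\ref{lem:align} is Lemma 5.4 of \citet{tu} with a worse constant, which we accept in exchange for a brief proof. Rescaling the error of a convex objective onto a small sphere is a standard device \citep{hjort,negahban}. The linearization of the first-order condition is the classical likelihood argument \citep[Chapter 5]{vaart}, and Appendix~\ref{sec:radius} uses the compactness argument of \citet{wald}.

\section{Statement of Main Theorem}

\paragraph{Preliminaries.}
The dimensions $k\le d$ are fixed and $n\to\infty$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and ``w.h.p.'' for ``with probability tending to one.'' The samples $(X_i,y_i)$ are i.i.d., and we drop the index for a generic sample. Primes on $\ell$ denote derivatives in its first argument. Fix the ground truth $\theta^*$, and set
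\begin{align*}
M^*=\theta^*\theta^{*\top},\qquad z_i=\langle X_i,M^*\rangle,\qquad
\epsilon_i=\ell'(z_i,y_i),\qquad\epsilon_i'=\ell''(z_i,y_i).
\end{align*}
Let $\ell_i(\theta)$ be the $i$th summand in \eqref{eqn:loss}. Let $\mathcal C$ be the set of symmetric $d\times d$ matrices of rank at most $2k$, which is closed under scalar multiplication.

\paragraph{Assumptions.}
Each of the conditions below is implied by the assumptions of \citet{bastani}.\footnote{The rank bound $2k$ is printed there as $2r$. The matrix $H^*$ below is defined there by differentiating a conditional expectation of the loss. The two definitions agree by dominated convergence, since $|\ell'(z+t,y)|\le|\epsilon|+K|t|$ and $|\ell''|\le K$.}

\begin{assumption}
\label{a:upper}
There are constants $X_{\max},\sigma_{\max},K\ge1$ and $\sigma_{\min}>0$ such that:
\begin{enumerate}
\item every entry of $X$ has absolute value at most $X_{\max}$;
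\item the $k$ singular values of $\theta^*$ lie in $[\sigma_{\min},\sigma_{\max}]$;
\item $\ell'(\cdot,y)$ and $\ell''(\cdot,y)$ are $K$-Lipschitz for every $y$;
\item $\E[\epsilon^2]<\infty$ and $\E[\epsilon\mid X]=0$.
\end{enumerate}
\end{assumption}
In particular, $|\epsilon'|\le K$ and $\|X\|\le B$, where $B=dX_{\max}$.

\begin{assumption}
\label{a:lower}
There are $\mu_0,\lambda_0\in(0,1]$ such that $\E[\epsilon'\mid X]\ge\mu_0$, and $\E[\langle X,D\rangle^2]\ge\lambda_0\|D\|^2$ for all $D\in\mathcal C$.
\end{assumption}
This gives curvature at the truth, but does not force $\ell$ to be convex.

\begin{assumption}
\label{a:bartlett}
$\Cov(\nabla\ell_1(\theta^*))=\E[\nabla^2\ell_1(\theta^*)]$.
\end{assumption}
This is the second Bartlett identity, which we use only to simplify the limiting covariance.

\paragraph{Formalizing the main theorem.}
Let $\Theta\subseteq\R^{d\times k}$ contain a neighborhood of $\theta^*$ and be invariant under right multiplication by $\Ok$. For example, $\Theta$ may consist of all matrices of rank $k$, or of those within a fixed distance of a rotation of $\theta^*$. Let $\hat\theta$ minimize $L$ over $\Theta$, and let $U\in\Ok$ minimize $\|\hat\theta-\theta^*U\|$. Any measurable choices are allowed, and it suffices that $\hat\theta$ exist w.h.p.

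A matrix $Z$ is orthogonal to $\theta^*A$ for all skew-symmetric $A$ exactly when $\theta^{*\top}Z$ is symmetric. Hence the horizontal space is
\begin{align*}
\mathcal H=\{Z\in\R^{d\times k}\mid\theta^{*\top}Z\text{ is symmetric}\}.
\end{align*}
Fix an orthonormal basis $\{e_j\}$ of $\mathcal H$. Following \citet{bastani}, we use the basis $\{e_jU\}$ at the best aligned ground truth $\theta^*U$, and define
\begin{align*}
\phi^0_j=\langle\hat\theta,e_jU\rangle,\qquad
\phi^*_j=\langle\theta^*U,e_jU\rangle,\qquad
H^*_{jl}=\E\big[\nabla^2\ell_1(\theta^*)[e_j,e_l]\big].
\end{align*}
Since $\ell_1$ is rotation invariant, $H^*$ is unchanged if $\theta^*$ and the basis are rotated together.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{a:upper}, \ref{a:lower}, and~\ref{a:bartlett} hold. Suppose that $\|\hat\theta-\theta^*U\|\le r$ w.h.p.\ for a constant $r\in(0,\infty]$, and that at least one of these conditions is met:
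\begin{enumerate}
\item[(a)] $r\le r_0$, where $r_0=\mu_0/(2KdX_{\max}\sigma_{\max})$;
\item[(b)] $\ell(\cdot,y)$ is convex for every $y$;
\item[(c)] $r<\infty$, and $\E[\ell_1(\theta)-\ell_1(\theta^*)]>0$ for every $\theta$ in the closure of $\Theta$ that satisfies $\|\theta-\theta^*\|\le r$ and is not a rotation of $\theta^*$.
\end{enumerate}
Then $H^*$ is positive definite, and
\begin{align*}
\sqrt n(\phi^0-\phi^*)\xrightarrow{D}\mathcal N(0,(H^*)^{-1}).
\end{align*}
\end{theorem}

Case (a) already contains the main theorem of \citet{bastani}. The statement there leaves the constant $r$ unspecified, and the proof (see Section 3.1 there) requires
\begin{align*}
r\le\frac{\mu_0\lambda_0\sigma_{\min}^3}{320X_{\max}^4\sigma_{\max}^5d^4k^{5/2}(K+\mu_{\max}+15\sigma_\epsilon)},
\end{align*}
where $\mu_{\max}$ and $\sigma_\epsilon$ are further positive constants. This bound is at most $r_0$, because $\lambda_0\le1$, $\sigma_{\min}\le\sigma_{\max}$, and $X_{\max},\sigma_{\max}\ge1$. Cases (b) and (c) give the conclusion for every radius when the loss is convex or the truth is identifiable up to rotation. Appendix~\ref{sec:radius} shows that it can fail if none of the three conditions holds.

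\section{Proof of Main Theorem}

\subsection{Overview}

We rotate the estimator and keep the truth fixed. Define
\begin{align*}
\theta^0=\hat\theta U^\top,\qquad\Delta=\theta^0-\theta^*,\qquad D^0=\theta^0\theta^{0\top}-M^*.
\end{align*}
Then $\theta^0$ also minimizes $L$ over $\Theta$, no rotation of $\theta^*$ is closer to $\theta^0$ than $\theta^*$ itself, and $\phi^0_j-\phi^*_j=\langle\Delta,e_j\rangle$. Writing $JZ=\theta^*Z^\top+Z\theta^{*\top}$, we have
\begin{align}
\label{eqn:D}
D^0=J\Delta+\Delta\Delta^\top.
\end{align}
Both $D^0$ and every $JZ$ belong to $\mathcal C$. The main step is the following rate.

\begin{theorem}
\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, $\|\Delta\|=O_P(n^{-1/2})$.
\end{theorem}

Section~\ref{sec:align} bounds $\Delta$ in terms of $D^0$, Section~\ref{sec:rate} bounds $D^0$, and Section~\ref{sec:clt} deduces the limit law.

\subsection{The Aligned Error}
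\label{sec:align}

\begin{lemma}
\label{lem:align}
Every $Z\in\mathcal H$ satisfies $\|JZ\|^2\ge2\sigma_{\min}^2\|Z\|^2$. Moreover, $\Delta\in\mathcal H$ and $\|D^0\|^2\ge\frac12\sigma_{\min}^2\|\Delta\|^2$.
\end{lemma}

\begin{proof}
If $W,Z\in\R^{d\times k}$ and $W^\top Z$ is symmetric, then $\langle WZ^\top,ZW^\top\rangle=\tr((W^\top Z)^2)\ge0$, so
\begin{align}
\label{eqn:sym}
\|WZ^\top+ZW^\top\|^2\ge2\|WZ^\top\|^2\ge2\lambda_{\min}(W^\top W)\|Z\|^2.
\end{align}
Taking $W=\theta^*$ proves the first assertion.

Let $S=\theta^{*\top}\theta^0$ have singular value decomposition $\sum_{j=1}^ks_jp_jq_j^\top$. For $V\in\Ok$, the squared distance $\|\theta^0-\theta^*V\|^2$ is a constant minus $2\langle S,V\rangle$, and it is smallest at $V=I$. Comparing with $V=\sum_jp_jq_j^\top$ gives $\sum_js_jp_j^\top q_j\ge\sum_js_j$. Thus $p_j=q_j$ whenever $s_j>0$, so $S$ is symmetric and positive semidefinite. In particular, $\theta^{*\top}\Delta=S-\theta^{*\top}\theta^*$ is symmetric, which means that $\Delta\in\mathcal H$.

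Now take the midpoint $W=(\theta^0+\theta^*)/2=\theta^*+\Delta/2$. Then $W^\top\Delta=\theta^{*\top}\Delta+\Delta^\top\Delta/2$ is symmetric, and
\begin{align*}
D^0=W\Delta^\top+\Delta W^\top,\qquad
4W^\top W=\theta^{0\top}\theta^0+2S+\theta^{*\top}\theta^*\succeq\sigma_{\min}^2I.
\end{align*}
The last assertion is therefore \eqref{eqn:sym} with $Z=\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{sec:rate}

We treat cases (a) and (b); Appendix~\ref{sec:radius} reduces (c) to (a). Define
\begin{align*}
F(D)=\frac1n\sum_{i=1}^n\big[\ell(z_i+\langle X_i,D\rangle,y_i)-\ell(z_i,y_i)\big],\qquad
\bar X=\frac1n\sum_{i=1}^n\epsilon_iX_i.
\end{align*}
By optimality, $F(D^0)=L(\theta^0)-L(\theta^*)\le0$. The terms of $\bar X$ are independent and centered, so $\E\|\bar X\|^2\le B^2\E[\epsilon^2]/n$ and $\bar X=O_P(n^{-1/2})$.

Let $\rho=3\sigma_{\max}r_0=3\mu_0/(2KB)$. For $|t|\le B\rho$, Taylor's theorem gives
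\begin{align*}
\ell(z_i+t,y_i)-\ell(z_i,y_i)
\ge\epsilon_it+\frac{\epsilon_i'}2t^2-\frac K6|t|^3
\ge\epsilon_it+\frac12\Big(\epsilon_i'-\frac{\mu_0}2\Big)t^2.
\end{align*}
Averaging with $t=\langle X_i,D\rangle$ shows that, for $\|D\|\le\rho$,
\begin{align*}
F(D)\ge\langle\bar X,D\rangle+Q(D),\qquad\text{where}\quad
Q(D)=\frac1{2n}\sum_{i=1}^n\Big(\epsilon_i'-\frac{\mu_0}2\Big)\langle X_i,D\rangle^2.
\end{align*}
Put $c=\mu_0\lambda_0/8$. By Assumption~\ref{a:lower}, $\E[Q(D)]\ge2c\|D\|^2$ on $\mathcal C$. The quadratic form $Q$ has finitely many coefficients, each an average of bounded i.i.d.\ variables. By the law of large numbers, w.h.p.\ $|Q(D)-\E[Q(D)]|\le c\|D\|^2$ for all $D$. Also $\|\bar X\|<c\rho$ and $\|\Delta\|\le r$ w.h.p. On these three events,
\begin{align}
\label{eqn:growth}
F(D)\ge\|D\|\big(c\|D\|-\|\bar X\|\big)\qquad\text{for all }D\in\mathcal C\text{ with }\|D\|\le\rho.
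\end{align}

To apply this to $D^0$, we check that $\|D^0\|\le\rho$. In case (a), \eqref{eqn:D} gives $\|D^0\|\le2\sigma_{\max}r_0+r_0^2\le\rho$, since $r_0\le1\le\sigma_{\max}$. In case (b), suppose that $\|D^0\|>\rho$ and put $s=\rho/\|D^0\|$. Convexity and $F(0)=0$ give $F(sD^0)\le sF(D^0)\le0$. But $sD^0\in\mathcal C$ has norm $\rho$, so \eqref{eqn:growth} gives $F(sD^0)>0$, a contradiction.

Now \eqref{eqn:growth} and $F(D^0)\le0$ imply $\|D^0\|\le\|\bar X\|/c$. By Lemma~\ref{lem:align}, w.h.p.\ $\|\Delta\|\le\sqrt2\|\bar X\|/(c\sigma_{\min})$, which is $O_P(n^{-1/2})$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:clt}

We first identify $H^*$. Let $a_i$ be the bounded vector with entries $\langle X_i,Je_j\rangle$. For $Z=\sum_ju_je_j$,
\begin{align*}
\ell_i(\theta^*+Z)=\ell\big(z_i+a_i^\top u+\langle X_i,ZZ^\top\rangle,y_i\big).
\end{align*}
At $u=0$, the gradient in $u$ is $\epsilon_ia_i$. The Hessian is $\epsilon_i'a_ia_i^\top$ plus the matrix with entries $\epsilon_i\langle X_i,e_je_l^\top+e_le_j^\top\rangle$. Since $\E[\epsilon\mid X]=0$, and by Assumption~\ref{a:bartlett},
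\begin{align}
\label{eqn:H}
\E[\epsilon a]=0,\qquad\Cov(\epsilon a)=H^*=\E[\epsilon'aa^\top].
\end{align}
Assumption~\ref{a:lower} and Lemma~\ref{lem:align} give $u^\top H^*u=\E[\epsilon'\langle X,JZ\rangle^2]\ge2\mu_0\lambda_0\sigma_{\min}^2\|u\|^2$, so $H^*$ is positive definite.

Next, let $v=\phi^0-\phi^*$. Since $\Delta\in\mathcal H$, we have $\Delta=\sum_jv_je_j$, and $\|v\|=\|\Delta\|=O_P(n^{-1/2})$ by Theorem~\ref{thm:rate}. By \eqref{eqn:D}, $t_i=\langle X_i,D^0\rangle$ differs from $a_i^\top v$ by at most $B\|v\|^2$. The Lipschitz bounds on $\ell'$ and $\ell''$ then give
\begin{align*}
\big|\ell'(z_i+t_i,y_i)-\epsilon_i-\epsilon_i'a_i^\top v\big|\le KB\|v\|^2+\frac K2(a_i^\top v)^2,
\end{align*}
which is $O_P(n^{-1})$ uniformly in $i$. As $X_i$, $a_i$, and $\epsilon_i'$ are bounded, it follows that
\begin{align}
\label{eqn:R}
R:=\frac1n\sum_{i=1}^n\ell'(z_i+t_i,y_i)X_i
=\bar X+\frac1n\sum_{i=1}^n\epsilon_i'(a_i^\top v)X_i+O_P(n^{-1}),
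\end{align}
and in particular $R=O_P(n^{-1/2})$.

By Theorem~\ref{thm:rate}, $\theta^0$ is w.h.p.\ an interior point of $\Theta$. The derivative of $L$ at $\theta^0$ along each $e_j$ then vanishes:
\begin{align*}
0=\langle R,\theta^0e_j^\top+e_j\theta^{0\top}\rangle
=\langle R,Je_j\rangle+\langle R,\Delta e_j^\top+e_j\Delta^\top\rangle.
\end{align*}
The last term has absolute value at most $2\|R\|\|\Delta\|=O_P(n^{-1})$. Substituting \eqref{eqn:R} into $\langle R,Je_j\rangle$ yields the normal equations
\begin{align}
\label{eqn:normal}
\Big(\frac1n\sum_{i=1}^n\epsilon_i'a_ia_i^\top\Big)\sqrt n\,v
=-\frac1{\sqrt n}\sum_{i=1}^n\epsilon_ia_i+O_P(n^{-1/2}).
\end{align}
By \eqref{eqn:H} and the law of large numbers, the matrix on the left converges in probability to $H^*$. By \eqref{eqn:H} and the central limit theorem, the right side converges in distribution to $\mathcal N(0,H^*)$. Since $H^*$ is invertible, Slutsky's theorem gives $\sqrt n\,v\xrightarrow{D}\mathcal N(0,(H^*)^{-1})$.\qed

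\section{Discussion}

The proof is short because the rate is established for the matrix before it is established for the factor. As a result, we never control the Hessian of $L$ away from $\theta^*$, and never let the horizontal space vary. Equation~\eqref{eqn:normal} also explains the limit: to first order, the problem is a weighted regression on the features $a_i$. Its derivation does not use Assumption~\ref{a:bartlett}, so without that assumption the theorem holds with covariance $(H^*)^{-1}\E[\epsilon^2aa^\top](H^*)^{-1}$.

\paragraph{Limitations.}
Like the original theorem, ours concerns fixed dimensions, a positive semidefinite target of known rank, and an exact minimizer. \citet{bastani} also states a finite-sample error bound with explicit constants as an intermediate result. The limit theorem does not need that bound, and we do not reprove it.

\appendix

\section{Large Radii for Nonconvex Losses}
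\label{sec:radius}

This appendix is needed only when $r>r_0$ and $\ell$ is not convex.

\paragraph{Reducing case (c) to case (a).}
We show that $\|\Delta\|<r_0$ w.h.p. It suffices to show that $\theta^0$ w.h.p.\ avoids the compact set
\begin{align*}
T=\Big\{\theta\in\operatorname{closure}(\Theta)\Bigm|\|\theta-\theta^*\|\le r,\ \min_{V\in\Ok}\|\theta-\theta^*V\|\ge r_0\Big\},
\end{align*}
which we may assume is nonempty. Since $|\ell'(z_i+t,y_i)|\le|\epsilon_i|+K|t|$, there is a constant $C$ such that each $\ell_i$ is $C(1+|\epsilon_i|)$-Lipschitz on the ball of radius $r$ about $\theta^*$. Put $f=L-L(\theta^*)$ and $\Lambda=C(2+\E|\epsilon|)$. On that ball, $\E f$ is finite and $\Lambda$-Lipschitz, and $f$ is $\Lambda$-Lipschitz w.h.p. By (c), $\gamma=\min_T\E f>0$. Take a finite $\gamma/(2\Lambda)$-net in $T$. By the law of large numbers, w.h.p.\ $f>\gamma/2$ at every point of the net, and hence $f>0$ on all of $T$. Since $f(\theta^0)\le0$, we have $\theta^0\notin T$ w.h.p.\qed

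\paragraph{Some condition is necessary.}
Take $d=k=1$, $X=1$, $\theta^*=1$, $\Theta=\R\setminus\{0\}$, and $\ell(z,y)=1-\cos(z-y)$. Let $w=1-y$ have density proportional to $e^{\cos w}$ on $[-\pi,\pi]$. Then $\epsilon=\sin w$ has mean zero and $\epsilon'=\cos w$. Integrating the derivative of $e^{\cos w}\sin w$ gives $\E[\epsilon']=\E[\epsilon^2]>0$. Thus Assumptions~\ref{a:upper}, \ref{a:lower}, and~\ref{a:bartlett} hold, and all derivatives of $\ell$ are even bounded. However, $L$ is a $2\pi$-periodic function of $\theta^2$, so it always has a global minimizer $\hat\theta\in[2,4]$. This minimizer satisfies $1\le|\phi^0-\phi^*|\le3$ for every $n$, so the conclusion of Theorem~\ref{thm:main} fails for $r=3$.

\end{document}
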